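\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Poi}{\mathcal{P}}
\newcommand{\Law}{\mathcal{L}}

\title{Identifiability of partially observed multitype branching processes
with arbitrary distributions and applications to seed banks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Populations of annual plants can be described by a multitype branching process
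with immigration in which the seeds are hidden. Lar\'edo, David and Garnier
(2009) found the identifiable parameters of this model when the offspring,
immigration and initial distributions are Poisson. The problem is solved here
for arbitrary unknown distributions, with no moment condition and for every
number of observed generations. Four generations determine the survival rate in
the seed bank and the distributions themselves, up to an explicit thinning. This
remains true when only mature plants are counted. When rosettes are counted too,
three generations are enough unless the initial distribution belongs to an
exceptional family, which is characterized and contains the Poisson model.
Explicit consistent and asymptotically Gaussian estimators follow. Finally, for
minimal models with $p$ hidden classes of seeds, we describe the equivalent
models and give a sharp number of generations. It ranges from $p+1$ to $2p+1$
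according to the initial distribution, Poisson distributions being the worst
case.

\medskip\noindent
\emph{AMS subject classifications.} Primary 62M05, 62M09; secondary 60J85,
62E10, 92D40.\\
\emph{Keywords.} Identifiability, incomplete data, multitype branching
processes, seed bank, semiparametric inference.
\end{abstract}

\section{Introduction}\label{sect:intro}

The persistence of an annual plant population depends on a stage that field
surveys hardly ever record, the seeds lying in the soil. Their survival has to be
inferred from counts of standing plants. Such counts are usually available in
many sites but for very few years. It is therefore useful to know which
demographic quantities a survey of given length determines, and how far the
answer depends on the distributions chosen by the modeller.

This question was studied by \citet{LDG} for a survey of feral oilseed rape. They
introduced a five-type branching process with immigration, observed in $K$
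independent populations during the years $0,\dots,n$, in which two types of seeds
are hidden. As a first approach, they took the offspring and immigration
distributions to be Poisson, and the two initial numbers of seeds to be
independent Poisson variables. Their main result (Theorem 4.2 there) lists the
identifiable parameters for each $n$. In particular, the survival rate $a$ in the
seed bank requires $n\geq3$, whereas the survey stopped at $n=2$. Their proof
rests on an explicit Poisson filter. Other distributions were examined by
simulation only, with $a$ treated as known.

Estimating equations and Bayesian methods for this model were then developed by
\citet{David}. Seed banks have also been studied with hidden Markov models for
presence or abundance classes \citep{Borgy,Pluntz,LeCoz}. For a single long series
of counts, \citet{Bracher} exhibited non identifiable under-reported Poisson
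autoregressions. More recently, \citet{BMW} proved identifiability of a
juvenile--adult branching process observed through its total size, with Poisson
offspring and immigration, and \citet{HMW} treated a branching network with Poisson
immigration and Bernoulli offspring. These identifiability results concern
parametric families. An unknown immigration distribution is allowed by
\citet{Drost}, but for autoregressions with no hidden type. We know of no
description of the identifiable quantities in the model of \citet{LDG} when its
distributions are left free.

We give such a description. Hidden state filters are not used: the mortality of
rosettes acts as a randomized experiment on the number of reproducing plants, and
this separates offspring from immigrants. The resulting factorization is an
instance of the computation formula of \citet{Robins}. Three other ideas come from
elsewhere. That a departure from the standard distribution may restore
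identifiability is known, in the Gaussian case, since \citet{Reiersol}. The
elimination of unknown functions by directional derivatives is the usual method
for the Darmois--Skitovich theorem \citep{KLR}. The linear algebra used for
several classes of seeds is adapted from realization theory
\citep{Kalman,Tether}.

Section \ref{sect:mod} presents the model and the distribution of the observations
(Proposition \ref{prop:factor}). Section \ref{sect:two} deals with the five-type
model. We characterize the exceptional initial distributions (Proposition
\ref{prop:exc}) and obtain the identifiable part of the parameter for every $n$
(Theorem \ref{theo:main}). It follows that, for independent initial numbers of
seeds, the Poisson case is the only one where $n=2$ fails to determine $a$
(Corollary \ref{cor:a}). We then show that mature plants alone suffice when
$n\geq3$ (Theorem \ref{theo:F}), and construct estimators (Proposition
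\ref{prop:est}). Section \ref{sect:p} treats any number of hidden classes (Theorem
\ref{theo:p}). All proofs are collected in the Appendix.

\section{Model and preliminary results}\label{sect:mod}

\subsection{Dynamics of annual plants}\label{sub:dyn}

We recall the model of \citet{LDG}. In year $i$, a population contains $S_i$ old
seeds, $T_i$ new seeds, $R_i$ rosettes before winter, $V_i$ rosettes after winter
and $F_i$ mature plants. An old seed becomes a rosette of the same year with
probability $b$, becomes an old seed of the next year with probability $a$, and
dies otherwise. For a new seed these probabilities are $b'$ and $a'$. A rosette
survives winter with probability $c$, and then matures with probability $d$. The
new seeds of year $i+1$ are those shed by the $F_i$ mature plants, in numbers with
distribution $G$, together with a batch of immigrants with distribution $\mu$. The
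pair $(S_0,T_0)$ has distribution $\nu$ on $\N^2$.

The parameter is $\theta=(c,d,a,b,a',b',G,\mu,\nu)$. It ranges over the set
$\Theta$ defined by
\[
(c,d,a,b,a',b')\in(0,1)^6,\quad a+b\leq1,\quad a'+b'\leq1,\quad
G(0)<1,\quad \nu(0,0)<1 .
\]
The three distributions are otherwise arbitrary, and $S_0,T_0$ may be dependent.
We observe $Y_{0:n}=(Y_0,\dots,Y_n)$, where $Y_i=(R_i,V_i,F_i)$.

More generally, seeds may be divided into $p$ classes, for instance by age or
depth. A seed of class $l$ becomes a rosette with probability $B_l$, becomes a seed
of class $l'$ of the next year with probability $A_{ll'}$, and dies otherwise. Then
$G,\mu,\nu$ are distributions on $\N^p$, and $\theta=(c,d,A,B,G,\mu,\nu)$. The
five-type model is the case
\begin{equation}\label{eq:AB}
p=2,\qquad A=\begin{pmatrix}a&0\\a'&0\end{pmatrix},\qquad
B=\begin{pmatrix}b\\b'\end{pmatrix},
\end{equation}
with $G$ and $\mu$ carried by the second class.

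\subsection{Notations and assumptions}\label{sub:not}

Two assumptions are in force throughout. The second one holds on all of $\Theta$.

\begin{assumption}\label{ass:ind}
The initial seeds, the batches of immigrants, the batches shed by mature plants,
and the fates of the individual seeds and rosettes are mutually independent.
\end{assumption}

\begin{assumption}\label{ass:pos}
$(c,d)\in(0,1)^2$ and $\PP(R_0\geq1)>0$.
\end{assumption}

We write $\mathcal B(r;c)$ and $\Poi(\lambda)$ for the Binomial and Poisson
distributions ($\lambda=0$ is allowed), and $\star$ for convolution. For a
distribution $P$ on $\N^p$, set
\[
\ell_P(x)=\log\sum_{k\in\N^p}P(k)\prod_{l=1}^p(1-x_l)^{k_l},\qquad x\in[0,1)^p .
\]
This function is continuous and vanishes at $0$. It is real analytic on $(0,1)^p$,
and also on each open face, obtained by fixing some coordinates at $0$ and letting
the others vary in $(0,1)$. Its values on a non empty open set determine $P$. If
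$p=1$ and $P(0)<1$, then $\ell_P'<0$ on $(0,1)$.

Let $M$ be a non negative matrix with $p$ rows and row sums at most $1$. Move each
individual of class $l$ independently to class $l'$ with probability $M_{ll'}$, and
delete it with the remaining probability. This turns $P$ into a distribution
$M\circ P$ such that
\begin{equation}\label{eq:thin}
\ell_{M\circ P}(x)=\ell_P(Mx).
\end{equation}
Thus $b'\circ G$ is the Binomial thinning of $G$. We write $(b,b')\circ\nu$ for
$\mathrm{diag}(b,b')\circ\nu$.

Quantities attached to a second parameter $\tilde\theta$ carry a tilde. Two
parameters are \emph{equivalent} for an observation if they give it the same
distribution. A function of the parameter is \emph{identifiable at $\theta$} if it
is constant on the parameters equivalent to $\theta$. We say that $I(\theta)$ is
\emph{the identifiable part} of $\theta$ if equivalence holds exactly when
$I(\theta)=I(\tilde\theta)$.

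\subsection{Preliminary results}\label{sub:prelim}

Consider the model with $p$ classes. Let $O_j=(B,AB,\dots,A^{j-1}B)$, a $p\times j$
matrix. Since $(A^iB)_l$ is the probability that a seed of class $l$ germinates
after $i$ years, the row sums of $O_j$ are at most $1$. For $w\in[0,1)^{n+1}$,
define $g_0=0$ and
\begin{equation}\label{def:gh}
g_n(w_{1:n})=\ell_G(O_nw_{1:n}),\qquad
h_n(w_{0:n})=\ell_\nu(O_{n+1}w_{0:n})+\sum_{j=1}^n\ell_\mu(O_{n+1-j}w_{j:n}).
\end{equation}
For $f\in\N^{n+1}$, let $Q_f$ be the distribution on $\N^{n+1}$ such that
\[
\ell_{Q_f}(w)=h_n(w)+\sum_{j=1}^nf_{j-1}\,g_{n+1-j}(w_{j:n}).
\]

\begin{proposition}\label{prop:factor}
For $r,v,f\in\N^{n+1}$,
\begin{equation}\label{eq:factor}
\PP(R_{0:n}=r,\,V_{0:n}=v,\,F_{0:n}=f)
=Q_f(r)\prod_{i=0}^n\mathcal B(r_i;c)(v_i)\,\mathcal B(v_i;d)(f_i).
\end{equation}
For the observation $Y_{0:n}$, the identifiable part of $\theta$ is
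$(c,d,g_n,h_n)$.
\end{proposition}

This formula takes the place of the Poisson filter in Theorem 4.1 of \citet{LDG}.
It is proved in Appendix \ref{app:factor}.

\section{Incomplete model study for arbitrary distributions}\label{sect:two}

This section concerns the five-type model, with parameter set $\Theta$.

\subsection{Probabilistic properties}\label{sub:exc}

Set $\kappa=a'b/b'$, $\gamma(t)=\ell_G(b't)$, $\eta(t)=\ell_\mu(b't)$ and
\begin{equation}\label{def:Phi}
\Phi(w,s)=\ell_\nu\bigl(b(w+as),\,b'(w+\kappa s)\bigr)
=\log\E\bigl[(1-w)^{R_0}(1-bs)^{S_1}\bigr].
\end{equation}
The function $\Phi$ is analytic on $(0,1)\times(0,1/b)$, and its derivatives are
denoted by subscripts. Define, backwards in time,
\begin{equation}\label{def:st}
s_{n+1}=t_{n+1}=0,\qquad s_j=w_j+as_{j+1},\qquad t_j=w_j+\kappa s_{j+1}.
\end{equation}
By (\ref{eq:AB}), $O_{n+1-j}w_{j:n}=(bs_j,b't_j)$, so that
\begin{equation}\label{eq:gh2}
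g_n=\gamma(t_1),\qquad h_n=\Phi(w_0,s_1)+\sum_{j=1}^n\eta(t_j).
\end{equation}

We call $\theta$ \emph{exceptional} if $S_1$ is Poisson distributed and independent
of $R_0$. This property involves neither $G$ nor $\mu$.

\begin{proposition}\label{prop:exc}
{\bf(i)} $\theta$ is exceptional if and only if $\Phi_{ws}\equiv0$ and
$(a-\kappa)\Phi_{sss}\equiv0$.\\
{\bf(ii)} If $a\neq\kappa$, then $\theta$ is exceptional if and only if $\nu$ is a
mixture of distributions $\Poi(\sigma)\otimes\Poi(\tau)$ that all have the same
value of $a\sigma+a'\tau$. If $a=\kappa$, it is exceptional if and only if $R_0$ is
Poisson.\\
{\bf(iii)} If $S_0$ and $T_0$ are independent, then $\theta$ is exceptional if and
only if both are Poisson.
\end{proposition}

Appendix \ref{app:exc} contains the proof.

\subsection{Identifiability}\label{sub:ident}

Define
\[
\theta^*=(c,\,d,\,a,\,\kappa,\,b'\circ G,\,b'\circ\mu,\,\nu^*),\qquad
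\nu^*=\begin{cases}(b,b')\circ\nu&\mbox{if }a\neq\kappa,\\
\Law(R_0)&\mbox{if }a=\kappa.\end{cases}
\]
Let $R_1^\circ$ be the number of rosettes of year $1$ that do not descend from the
mature plants of year $0$.

\begin{theorem}\label{theo:main}
On $\Theta$, the identifiable part of $\theta$ for the observation $Y_{0:n}$ is as
follows.
\begin{enumerate}
\item If $n=0$, it is $(c,d,\Law(R_0))$.
\item If $n=1$, it is $(c,d,b'\circ G,\Law(R_0,R_1^\circ))$.
\item If $n=2$, an exceptional parameter is never equivalent to a non exceptional
one. For non exceptional parameters, the identifiable part is $\theta^*$. For
exceptional parameters, with $\lambda=b\,\E S_1$, it is
\[
\bigl(c,\;d,\;\kappa,\;b'\circ G,\;\Law(R_0),\;
(b'\circ\mu)\star\Poi(\lambda),\;(1+\kappa-a)\lambda\bigr).
\]
\item If $n\geq3$, it is $\theta^*$.
\end{enumerate}
\end{theorem}

The case $n=2$ comes from an identity that holds whatever the distributions. For a
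function $H$ of three variables, numbered $0,1,2$, put
\begin{equation}\label{def:W}
W_j[H,\kappa]=\bigl(\partial_j\partial_0H,\;
\partial_j\partial_1(\partial_2-\kappa\partial_1)H\bigr),\qquad j=1,2.
\end{equation}
We have $h_2=\Phi(w_0,w_1+aw_2)+\eta(w_1+\kappa w_2)+\eta(w_2)$, and both operators
in (\ref{def:W}) annihilate the terms in $\eta$. Therefore
\begin{equation}\label{eq:W}
W_1[h_2,\kappa]=\bigl(\Phi_{ws},\,(a-\kappa)\Phi_{sss}\bigr)(w_0,w_1+aw_2),
\qquad W_2[h_2,\kappa]=a\,W_1[h_2,\kappa].
\end{equation}

\begin{remark}\label{rem:LDG}
Take $G=\Poi(m)$, $\mu=\Poi(u)$ and $\nu=\Poi(\sigma)\otimes\Poi(\tau)$. Then
$\theta$ is exceptional and $\lambda=ab\sigma+\kappa b'\tau$. Set
\begin{equation}\label{def:ci}
c_0=b\sigma+b'\tau,\qquad c_1=\lambda+b'u,\qquad c_2=a\lambda+(1+\kappa)b'u .
\end{equation}
The last three quantities in item 3 are $\Poi(c_0)$, $\Poi(c_1)$ and
$(1+\kappa)c_1-c_2$. When $a\neq\kappa$, $\theta^*$ reduces to $(c,d)$ and
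\[
\phi=(a,\kappa,b'm,b'u,b\sigma,b'\tau).
\]
When $a=\kappa$, the pair $(b\sigma,b'\tau)$ is replaced by $c_0$. Theorem 4.2 of
\citet{LDG} is thus the restriction of Theorem \ref{theo:main} to the Poisson
submodel.
\end{remark}

\begin{corollary}\label{cor:a}
{\bf(i)} Let $n=2$, and let $S_0,T_0$ be independent, neither being a.s.\ zero.
Then $a$ is identifiable at $\theta$ if and only if at least one of them is not
Poisson.\\
{\bf(ii)} Let $n=1$, $a\neq\kappa$, $a+b<1$ and $a'+b'<1$. Then neither $a$ nor
$\kappa$ is identifiable at $\theta$, whatever $G,\mu,\nu$.\\
{\bf(iii)} Let $n\geq3$, or let $n=2$ and $\theta$ be non exceptional. Within the
submodel $\{G(0)=0\}$, $(b',a'b,G,\mu)$ is identifiable at $\theta$. Within the
submodel $\{G(0)=0,\ \PP(S_0=0)=0,\ a\neq\kappa\}$, the whole parameter is
identifiable at $\theta$.
\end{corollary}

\begin{remark}
The obstacle pointed out in Remark 4.1 of \citet{LDG}, that three years of data do
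not determine $a$, is therefore due to the choice of initial distribution. Suppose
for instance that both initial Poisson means are multiplied by a non constant
random factor, drawn independently in each population. Then $S_1$ is not Poisson,
and $a$ is identifiable with $n=2$.
\end{remark}

Theorem \ref{theo:main} and Corollary \ref{cor:a} are proved in Appendices
\ref{app:main} and \ref{app:cor}.

\subsection{Observation of mature plants only}\label{sub:F}

Many surveys record a single stage. Proposition \ref{prop:factor} then no longer
separates offspring from immigrants, since the observed plants are exactly those
that reproduce. Nevertheless, with four generations only $c$ and $d$ are lost.

\begin{theorem}\label{theo:F}
Let $\varrho=cd$ and $n\geq3$. On $\Theta$, the identifiable part of $\theta$ for
the observation $F_{0:n}$ is
\[
\bigl(a,\;\kappa,\;(\varrho b')\circ G,\;(\varrho b')\circ\mu,\;
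\varrho\circ\nu^*\bigr),
\]
where $\varrho\circ\nu^*$ is obtained by thinning every coordinate by $\varrho$.
\end{theorem}

There is no exceptional case here. By Corollary \ref{cor:a}(i), the statement is
false for $n=2$. The proof is in Appendix \ref{app:F}.

\subsection{Semiparametric inference}\label{sub:est}

We observe $K$ independent copies of $Y_{0:n}$, with $n\geq2$ fixed. For
$z\in(0,1)^{n+1}$ and $k=0,1$, set
\[
\Psi_k(z)=\E\Bigl[\prod_{i=0}^nz_i^{R_i};\;F_0=k,\ F_1=\dots=F_n=0\Bigr],\qquad
H_0=\log\Psi_0,\qquad H_1=\log\frac{\Psi_1}{\partial_0\Psi_0}.
\]
Replacing expectations by empirical means gives $\hat H_0$ and $\hat H_1$. Fix a
cube $\mathcal C=[z_-,z_+]^{n+1}$ with $0<z_-<z_+<1$, and use the scalar product of
$L^2(\mathcal C)$. With $\hat W_j=W_j[\hat H_0,\hat\kappa_K]$, define
\begin{equation}\label{def:est}
\hat\kappa_K=\frac{\langle\partial_2\hat H_1,\partial_1\hat H_1\rangle}
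{\|\partial_1\hat H_1\|^2},\qquad
\hat a_K=\begin{cases}
\langle\hat W_2,\hat W_1\rangle/\|\hat W_1\|^2&\mbox{if }n=2,\\[2pt]
\langle\partial_3\hat H_1,\partial_2\hat H_1\rangle/\|\partial_2\hat H_1\|^2
&\mbox{if }n\geq3.\end{cases}
\end{equation}
An estimator is set to $0$ when its formula is undefined.

Suppose next that $G,\mu,S_0,T_0$ have finite means $m,u,\sigma,\tau$ and that
$a\neq\kappa$. Define $\phi$, $\lambda$ and the $c_i$ as in Remark \ref{rem:LDG}, and
let $\chi=(F_0-\varrho R_0)/(1+R_0)$. We shall check that
\begin{equation}\label{eq:mom}
\begin{gathered}
\varrho=\frac{\E F_0}{\E R_0},\qquad b'm=\frac{\E(\chi R_1)}{\E(\chi F_0)},\\
c_0=\E R_0,\qquad c_1=\E R_1-b'm\,\E F_0,\qquad
c_2=\E R_2-b'm\,(\E F_1+\kappa\,\E F_0),\\
b'u=\frac{c_2-ac_1}{1+\kappa-a},\qquad
b'\tau=\frac{c_1-b'u-ac_0}{\kappa-a},\qquad b\sigma=c_0-b'\tau .
\end{gathered}
\end{equation}
Inserting empirical means and (\ref{def:est}) in these formulas, in this order,
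defines $\hat\phi_K$.

\begin{proposition}\label{prop:est}
Let $n\geq3$, or let $n=2$ and $\theta$ be non exceptional. As $K\to\infty$,\\
{\bf(i)} $(\hat a_K,\hat\kappa_K)$ is strongly consistent, and
$\sqrt K(\hat a_K-a,\hat\kappa_K-\kappa)$ converges to a centered Gaussian
distribution, with no moment condition;\\
{\bf(ii)} if $a\neq\kappa$ and $G,\mu,\nu$ have finite second moments, the same holds
for $\hat\phi_K$ and $\sqrt K(\hat\phi_K-\phi)$.
\end{proposition}

The six parameters of \citet{LDG} can thus be estimated at the parametric rate
without specifying any distribution. We make no claim about efficiency or small
samples. See Appendix \ref{app:est} for the proof.

\section{Incomplete model study with several classes of seeds}\label{sect:p}

Consider now the model with $p$ classes, with no constraint on the pattern of $A$
and $B$. Define
\[
D(w,x)=\ell_\nu(Ax+Bw)+\ell_\mu(x)-\ell_\nu(x),\qquad w\in[0,1),\ x\in[0,1)^p .
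\]
By (\ref{eq:thin}), $D$ is analytic on $(0,1)^{p+1}$ and on its open faces. By
(\ref{def:gh}),
\begin{equation}\label{eq:rec}
h_0(w_0)=D(w_0,0),\qquad h_n(w_{0:n})=h_{n-1}(w_{1:n})+D(w_0,O_nw_{1:n}).
\end{equation}
Let $\partial_v$ denote the derivative in the direction $v\in\R^p$, on $(0,1)^p$, and
consider the subspaces
\[
\mathcal N_0=\{v:\partial_v\partial_B\ell_\nu\equiv0\},\qquad
\mathcal N_1=\{v:\partial_v\ell_G\equiv0,\ \partial_vD(0,\cdot)\equiv0\}.
\]
If $\nu$ is a product of Poisson distributions, then $\mathcal N_0=\R^p$. If it is a
product of Negative Binomial distributions and all $B_l$ are positive, then
$\mathcal N_0=\{0\}$.

We call $\theta$ \emph{minimal} if $O_p$ is invertible and $\{0\}$ is the only
$A$-invariant subspace of $\mathcal N_0\cap\mathcal N_1$. If $G$ has a finite mean
row vector $m$, letting $x\to0$ shows that $mv=0$ on $\mathcal N_1$. A sufficient
condition for minimality is then
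\begin{equation}\label{eq:Hankel}
\det\bigl(mA^{i+j}B\bigr)_{0\leq i,j<p}\neq0 .
\end{equation}
Finally, set $\mathcal X=\bigcup_{j\geq1}O_j([0,1)^j)$. This set contains $Ax+Bw$
whenever $x\in\mathcal X$ and $w\in[0,1)$.

\begin{theorem}\label{theo:p}
Let $\theta$ and $\tilde\theta$ have $p$ and $\tilde p$ classes of seeds.
\begin{enumerate}
\item If they are equivalent for $Y_{0:n}$ with
$n=\min(p+\tilde p,\,1+\operatorname{rank}A+\operatorname{rank}\tilde A)$, they are
equivalent for every $n$.
\item Assume that $\theta$ is minimal and $\tilde p\leq p$. The following three
conditions are equivalent.
\begin{enumerate}
\item $\theta$ and $\tilde\theta$ are equivalent for $Y_{0:n}$ with
$n=p+\dim\mathcal N_0$.
\item They are equivalent for every $n$.
\item $(\tilde p,\tilde c,\tilde d)=(p,c,d)$, and there are an invertible matrix $U$
and a function $\psi$ on $\mathcal X$ such that, for $x\in\mathcal X$ and
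$w\in[0,1)$,
\begin{gather*}
\tilde A=UAU^{-1},\qquad\tilde B=UB,\qquad
\ell_{\tilde G}(Ux)=\ell_G(x),\qquad\psi(Ax+Bw)=\psi(Ax),\\
\ell_{\tilde\nu}(Ux)=\ell_\nu(x)+\psi(x),\qquad
\ell_{\tilde\mu}(Ux)=\ell_\mu(x)+\psi(x)-\psi(Ax).
\end{gather*}
\end{enumerate}
\item For all $p\geq1$ and $0\leq k\leq p$, there exist a minimal $\theta$ with
$\dim\mathcal N_0=k$ and a $\tilde\theta$ with $\tilde p=p$ which are equivalent for
$Y_{0:p+k-1}$, although $A$ and $\tilde A$ have different eigenvalues. Hence the
value of $n$ in (a) cannot be lowered.
\end{enumerate}
\end{theorem}

\begin{remark}
The eigenvalues of $A$ govern the decay of the seed bank. For a minimal model, they
are determined by $p+1+\dim\mathcal N_0$ generations. The function $\psi$ exchanges
initial seeds for immigrants. For example, if $\nu$ and $\mu$ are products of Poisson
distributions and $y$ is a row vector with $yB=0$, one may add $y$ to the mean of
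$\nu$ and $y(I-A)$ to the mean of $\mu$, as long as these means stay non negative.
Condition (c) compares two given models; it does not say which pairs $(U,\psi)$
produce probability distributions.
\end{remark}

Theorem \ref{theo:p} is proved in Appendix \ref{app:p}.

\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{prop:factor}}\label{app:factor}

By Assumption \ref{ass:ind}, the process can be built from independent ingredients
drawn in advance. These are the initial batch of seeds, the batches of immigrants,
and, for $j,k\geq1$, the batch $(j,k)$ that the $k$th mature plant of year $j-1$ would
shed. Each batch comes with the fates of its seeds. For each $i$ and $r$, we also draw
a pair $(V_i(r),F_i(r))$ describing what $r$ rosettes would become in year $i$.

For a deterministic $f$, let $R_i^f$ count the germinations of year $i$ in the initial
batch, the batches of immigrants and the batches $(j,k)$ with $k\leq f_{j-1}$. By
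(\ref{eq:thin}) and independence, $R^f_{0:n}$ has distribution $Q_f$. Moreover $R^f_i$
depends on $f$ only through $f_{0:i-1}$, and it equals $R_i$ on
$\{F_{0:i-1}=f_{0:i-1}\}$. By induction on $i$, the event in (\ref{eq:factor}) is
therefore
\[
\{R^f_{0:n}=r\}\cap\bigcap_{i=0}^n\{(V_i(r_i),F_i(r_i))=(v_i,f_i)\}.
\]
This gives (\ref{eq:factor}). In particular $(c,d,g_n,h_n)$ determines $\Law(Y_{0:n})$.

Conversely, suppose $\Law(Y_{0:n})$ given, and choose $r_0\geq1$ with $\PP(R_0=r_0)>0$.
The distribution of $(V_0,F_0)$ given $R_0=r_0$ determines $(c,d)$. Taking $v=f=0$ in
(\ref{eq:factor}) gives $Q_0$, hence $h_n$. Taking $v=f=(1,0,\dots,0)$ gives the
measure $Q_f(r_0,\cdot)$ on $\N^n$. Its generating function at $1-w_{1:n}$ is that of
$Q_0(r_0,\cdot)$ multiplied by $\exp g_n(w_{1:n})$. Since $Q_0(r_0,\cdot)$ has mass
$\PP(R_0=r_0)>0$, this determines $g_n$.\qed

\subsection{Proof of Proposition \ref{prop:exc}}\label{app:exc}

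(i) By (\ref{def:Phi}), $\theta$ is exceptional if and only if
$\Phi(w,s)=\Phi(w,0)-\lambda s$ for some $\lambda$, and then $\lambda=b\,\E S_1>0$. The
two conditions are thus necessary.

Assume that they hold. The first one gives $\Phi(w,s)=\Phi(w,0)+\varphi(s)$, and we must
show that $\varphi$ is linear. If $a=\kappa$, then $\Phi$ is a function of $w+as$, so
$\varphi''=a\Phi_{ws}=0$.

If $a\neq\kappa$, then $\varphi$ is a polynomial of degree at most $2$, so the generating
function of $S_1$ is entire. Let $P(z_1,z_2)=\E(z_1^{S_0}z_2^{T_0})$. Since
$P(1-a+az,1-a'+a'z)=\E z^{S_1}<\infty$ for every $z>0$, $P$ is entire too. We have
$e^{\Phi(w,s)}=P(z_1,z_2)$ with $z_1=1-b(w+as)$ and $z_2=1-b'(w+\kappa s)$.
Differentiating in $s$ yields
\begin{equation}\label{eq:PDE}
a\,\partial_{z_1}P+a'\partial_{z_2}P=-\frac{\varphi'(s(z))}{b}\,P,\qquad
s(z)=\frac1{a-\kappa}\Bigl(\frac{1-z_1}b-\frac{1-z_2}{b'}\Bigr).
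\end{equation}
This holds on an open set, hence on $\R^2$. On $(0,\infty)^2$, the left side is non
negative, $P$ is positive, and $s(z)$ takes every real value. The affine function
$\varphi'$ is thus non positive on $\R$, so it is constant.

(ii) If $a=\kappa$, then $\Phi(w,s)=\Phi(w+as,0)$ for small $w,s$. It has the exceptional
form if and only if $\Phi(\cdot,0)$ is linear, that is, $R_0$ is Poisson.

Let $a\neq\kappa$. Under $\Poi(\sigma)\otimes\Poi(\tau)$, $R_0$ and $S_1$ are independent
and $S_1\sim\Poi(a\sigma+a'\tau)$. Both properties survive a mixture that keeps
$a\sigma+a'\tau$ fixed. Conversely, let $\theta$ be exceptional and $\Lambda=\E S_1$. The
right side of (\ref{eq:PDE}) is then $\Lambda P$. Comparing coefficients, the numbers
$q(i,j)=i!\,j!\,(a/\Lambda)^i(a'/\Lambda)^j\nu(i,j)\geq0$ satisfy
\[
q(i,j+1)=q(i,j)-q(i+1,j).
\]
So $q(\cdot,0)$ is completely monotone. By Hausdorff's theorem
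\citep[Section VII.3]{Feller}, it is the moment sequence of a finite measure $M$ on
$[0,1]$. Hence $q(i,j)=\int x^i(1-x)^jM(dx)$. With $\sigma=\Lambda x/a$ and
$\tau=\Lambda(1-x)/a'$, this reads
\[
\nu=\int\Poi(\sigma)\otimes\Poi(\tau)\;e^{\sigma+\tau}M(dx),\qquad
a\sigma+a'\tau=\Lambda .
\]

(iii) If $S_0,T_0$ are independent, then
$\Law(S_1)=(a\circ\Law(S_0))\star(a'\circ\Law(T_0))$. Raikov's theorem
\citep[Section 8.2]{Lukacs} states that two distributions on $\N$ whose convolution is
Poisson are both Poisson. By (\ref{eq:thin}), a distribution whose thinning by a positive
factor is Poisson is itself Poisson. This proves necessity, and sufficiency was seen in
(ii).\qed

\subsection{Proof of Theorem \ref{theo:main}}\label{app:main}

By Proposition \ref{prop:factor}, we have to decide when $(g_n,h_n)=(\tilde g_n,\tilde h_n)$.
By analyticity, it is enough to consider small $w_i\geq0$. Knowing $\gamma$ and $\eta$ near
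$0$ amounts to knowing $b'\circ G$ and $b'\circ\mu$. Given $(a,\kappa)$, knowing $\Phi$ near
$0$ amounts to knowing $\nu^*$. Indeed, if $a\neq\kappa$ the map
$(w,s)\mapsto(w+as,w+\kappa s)$ is open, and if $a=\kappa$ then $\Phi(w,s)=\Phi(w+as,0)$. By
(\ref{eq:gh2}), $\theta^*$ thus determines $\Law(Y_{0:n})$ for every $n$.

Items 1 and 2 follow from $h_0=\Phi(\cdot,0)=\ell_{\Law(R_0)}$, $g_1=\gamma$ and
$h_1=\ell_{\Law(R_0,R_1^\circ)}$.

\medskip\noindent\emph{Step 1. The function $g_n$.}
We have $g_2=\gamma(w_1+\kappa w_2)$ and $g_3=\gamma(w_1+\kappa w_2+\kappa aw_3)$, with
$\gamma'<0$ and $\kappa>0$. So $g_2$ determines $\gamma$ and
$\kappa=\partial_2g_2/\partial_1g_2$, and $g_3$ determines in addition
$a=\partial_3g_3/\partial_2g_3$.

\medskip\noindent\emph{Step 2. The triple $(a,\kappa,h_2)$ determines $\eta$ and $\Phi$.}
Observe that
\[
h_2(w_0,w_1,w_2)-h_2(w_0,w_1+aw_2,0)=\eta(w_1+\kappa w_2)+\eta(w_2)-\eta(w_1+aw_2).
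\]
If two parameters share $(a,\kappa,h_2)$, then $\delta=\tilde\eta-\eta$ satisfies
\begin{equation}\label{eq:delta}
\delta(w_1+\kappa w_2)+\delta(w_2)-\delta(w_1+aw_2)=0 .
\end{equation}
If $a=\kappa$, this says $\delta=0$. Otherwise, differentiation in $w_1$ gives
$\delta'(w_1+\kappa w_2)=\delta'(w_1+aw_2)$, where the pair of arguments ranges over an open
set. The analytic function $\delta'$ is then a constant $C$, and $\delta(t)=Ct$. Now
(\ref{eq:delta}) becomes $C(1+\kappa-a)=0$, so $C=0$. Finally
$\Phi(w,s)=h_2(w,s,0)-\eta(s)$. Steps 1 and 2 prove item 4.

\medskip\noindent\emph{Step 3. The case $n=2$.}
By Step 1, $\Law(Y_{0:2})$ determines $W_1[h_2,\kappa]$ and $W_2[h_2,\kappa]$. By (\ref{eq:W})
and Proposition \ref{prop:exc}(i), $W_1[h_2,\kappa]\equiv0$ if and only if $\theta$ is
exceptional. This proves the first assertion of item 3. If $\theta$ is not exceptional,
(\ref{eq:W}) determines $a$, and Step 2 gives the rest of $\theta^*$.

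If $\theta$ is exceptional, set $\eta_\lambda(t)=\eta(t)-\lambda t$, which is the function
$\ell$ of $(b'\circ\mu)\star\Poi(\lambda)$. Then
\[
h_2=\Phi(w_0,0)+\eta_\lambda(w_1+\kappa w_2)+\eta_\lambda(w_2)+(1+\kappa-a)\lambda\,w_2 .
\]
So the listed quantities determine $(g_2,h_2)$. Conversely, $h_2(w_0,0,0)=\Phi(w_0,0)$ and
$h_2(0,w_1,0)=\eta_\lambda(w_1)$. Since $\kappa$ is known, the last term is then determined as
well.\qed

\subsection{Proof of Corollary \ref{cor:a}}\label{app:cor}

(i) If $S_0$ or $T_0$ is not Poisson, apply Proposition \ref{prop:exc}(iii) and Theorem
\ref{theo:main}. Otherwise $\nu=\Poi(\sigma)\otimes\Poi(\tau)$ with $\sigma,\tau>0$. Keep
$c,d,b,a',b',G$, take $\tilde a<a$ close to $a$, and set
\[
\tilde\lambda=\lambda\,\frac{1+\kappa-a}{1+\kappa-\tilde a}<\lambda,\qquad
\tilde\mu=\mu\star\Poi\bigl((\lambda-\tilde\lambda)/b'\bigr),\qquad
\tilde\nu=\Poi(\tilde\sigma)\otimes\Poi(\tilde\tau),
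\]
where $b\tilde\sigma+b'\tilde\tau=c_0$ and
$\tilde ab\tilde\sigma+\kappa b'\tilde\tau=\tilde\lambda$. This system has a positive solution.
For $a\neq\kappa$, this follows by continuity. For $a=\kappa$, it holds because
$\tilde\lambda/c_0=a/(1+a-\tilde a)$ lies strictly between $\tilde a$ and $\kappa$. By Theorem
\ref{theo:main}, $\tilde\theta$ is equivalent to $\theta$.

(ii) The rows of $O_2$ are $b(1,a)$ and $b'(1,\kappa)$. They are linearly independent. Every
matrix close to $O_2$ has the same form, for admissible values of $(a,b,a',b')$. Let
\[
M=\beta\begin{pmatrix}1-\varepsilon&\varepsilon\\\varepsilon&1-\varepsilon\end{pmatrix},
\qquad\tilde O_2=M^{-1}O_2 .
\]
Choose $\beta<1$ close to $1$, and then $\varepsilon>0$ small. The matrix $\tilde O_2$ defines
admissible values with $\tilde b'>b'$. Each of its rows involves both rows of $O_2$, so
$\tilde a\neq a$ and $\tilde\kappa\neq\kappa$. Take $\tilde\nu=M\circ\nu$,
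$\tilde G=(b'/\tilde b')\circ G$ and $\tilde\mu=(b'/\tilde b')\circ\mu$. By (\ref{eq:thin}), $g_1$
and $h_1$ are unchanged.

(iii) Here $\theta^*=\tilde\theta^*$. If $b'<\tilde b'$, the equality
$b'\circ G=\tilde b'\circ\tilde G$ gives $\tilde G=(b'/\tilde b')\circ G$, so $\tilde G(0)>0$. By
symmetry $b'=\tilde b'$ in the first submodel, and this determines $G$, $\mu$ and
$a'b=\kappa b'$. In the second submodel, the same argument applied to the first marginal of
$\nu^*$ determines $b$, hence $a'$ and $\nu$.\qed

\subsection{Proof of Theorem \ref{theo:F}}\label{app:F}

An old or new seed yields a mature plant in the current year with probability $\varrho b$ or
$\varrho b'$. In this proof only, we accordingly set
\begin{gather*}
\Gamma(t)=\exp\ell_G(\varrho b't),\qquad\eta(t)=\ell_\mu(\varrho b't),\\
\Phi(w,s)=\ell_\nu\bigl(\varrho b(w+as),\varrho b'(w+\kappa s)\bigr)
=\log\sum_{r\geq0}(1-w)^r\pi_r(s),
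\end{gather*}
where $\pi_r(s)=\E[(1-\varrho bs)^{S_1};F_0=r]$. The function $\Gamma$ is strictly decreasing,
and $\pi_r$ is non increasing. For $z\in[0,1]^{n+1}$, complete the recursion (\ref{def:st}) by
\begin{equation}\label{eq:wz}
w_j=1-z_j\Gamma(t_{j+1}).
\end{equation}
By backward induction, the mature plants issued from one old seed of year $j$, descendants
included, have generating function
\[
(1-\varrho b-a)+\varrho b\,z_j\Gamma(t_{j+1})+a(1-\varrho bs_{j+1})=1-\varrho bs_j ,
\]
and those issued from one new seed have generating function $1-\varrho b't_j$. Hence
\begin{equation}\label{eq:Ln}
L_n(z):=\log\E\prod_{i=0}^nz_i^{F_i}=\Phi(w_0,s_1)+\sum_{j=1}^n\eta(t_j).
\end{equation}
Extracting the coefficient of $z_0^r$ in $e^{L_n}$, we get
\begin{equation}\label{eq:cond}
\E\Bigl[\prod_{i=1}^nz_i^{F_i};F_0=r\Bigr]=\pi_r(s_1)\,\Gamma(t_1)^r\exp\sum_{j=1}^n\eta(t_j).
\end{equation}
Since $w_j\in[0,1]$, we have $bs_j\leq1$ and $b't_j\leq1$. All arguments of
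$\ell_G,\ell_\mu,\ell_\nu$ are thus at most $\varrho<1$, even when some $z_j$ vanish.

For $z$ near $(1,\dots,1)$, (\ref{eq:Ln}) involves only the quantities listed in the theorem, so
they determine $\Law(F_{0:n})$. Conversely, assume $L_3=\tilde L_3$. We first reduce the problem
to
\begin{equation}\label{eq:goal}
\Gamma=\tilde\Gamma\mbox{ on }[0,1],\qquad a=\tilde a .
\end{equation}

\medskip\noindent\emph{Step 1. Condition (\ref{eq:goal}) suffices.}
Let $\zeta=\pi_1/\pi_0$, a positive function. At $z_0=0$, we have
$\partial_0L_n=\Gamma(t_1)\zeta(s_1)$. With $n=1$, this gives $\zeta=\tilde\zeta$ on $[0,1]$. With
$n=2$ and $z_1,z_2$ near $1$, the values $w_1,w_2$ are the same for both parameters, and we get
$\Gamma(w_1+\kappa w_2)=\Gamma(w_1+\tilde\kappa w_2)$. So $\kappa=\tilde\kappa$.

The map $z\mapsto w$ is now common to both parameters near $(1,1,1)$. On $(0,1)^3$ it is open,
since its Jacobian matrix is triangular with non zero diagonal. By (\ref{eq:Ln}), the function
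$\Phi(w_0,w_1+aw_2)+\eta(w_1+\kappa w_2)+\eta(w_2)$ is then common on an open set, hence on
$[0,1)^3$. Step 2 of Appendix \ref{app:main} applies word for word, and gives $\eta=\tilde\eta$ and
$\Phi=\tilde\Phi$ near $0$. This is the conclusion of the theorem.

\medskip\noindent\emph{Step 2. A year without plants.}
Define
\[
J(z_0,s)=\Phi\bigl(1-z_0\Gamma(1+\kappa s),\,1+as\bigr)-\Phi(1,1+as).
\]
When $z_1=0$ we have $w_1=1$, and therefore
\begin{equation}\label{eq:J}
L_3(z_0,0,z_2,z_3)-L_3(0,0,z_2,z_3)=J(z_0,s_2),\qquad s_2=1-z_2\Gamma(1-z_3)+a(1-z_3).
\end{equation}
Taking $z_3=1$ shows that $J=\tilde J$ on $[0,1]^2$. Suppose that $J$ depends on $s$ on this square.
Then, for some $z_0$, $J(z_0,\cdot)$ is injective near some $s^\circ\in(0,1)$. For $(z_2,z_3)$ near
$(1-s^\circ,1)$, both $s_2$ and $\tilde s_2$ are near $s^\circ$, so (\ref{eq:J}) forces
$s_2=\tilde s_2$. Comparing coefficients in $z_2$ and using analyticity, we obtain (\ref{eq:goal}).

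\medskip\noindent\emph{Step 3. Structure of the remaining case.}
Assume from now on that $J=\tilde J$ does not depend on $s$. Expanding $e^J$ in powers of $z_0$, we
find that
\begin{equation}\label{eq:const}
\Gamma(1+\kappa s)^r\,\pi_r(1+as)/\pi_0(1+as)\quad\mbox{is constant in }s\in[0,1]
\end{equation}
for every $r$. If $\PP(F_0=r)>0$, comparing $s=0$ and $s=1$ gives
\[
\Bigl(\frac{\Gamma(1)}{\Gamma(1+\kappa)}\Bigr)^r
=\frac{\pi_r(1+a)}{\pi_r(1)}\,\frac{\pi_0(1)}{\pi_0(1+a)}\leq\frac{\pi_0(1)}{\pi_0(1+a)} .
\]
Since $\Gamma(1)>\Gamma(1+\kappa)$, $F_0$ is bounded. Its largest value $N\geq1$ is the same for both
parameters. It is also the largest value of $S_0+T_0$, so $F_0+S_1\leq N$. Moreover
$\PP(F_0=N-1,S_1=1)>0$. Thus $\pi_N$ is constant, and $\pi_{N-1}(s)=\pi_{N-1}(0)(1-\beta s)$ with
$0<\beta<1$.

By (\ref{eq:const}) for $r=N$ and $r=N-1$, $\Gamma(1+\kappa s)$ is proportional to $1-\beta(1+as)$. So
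$\Gamma$ is affine, $G$ is carried by $\{0,1\}$, and
\[
\Gamma(t)=1-\alpha t,\qquad0<\alpha=\varrho b'G(1)<b',\qquad
\frac{\alpha\kappa}{1-\alpha}=\frac{\beta a}{1-\beta}.
\]
In particular $\alpha=\beta$ if and only if $a=\kappa$. The same facts hold for $\tilde\theta$. By
(\ref{eq:cond}), the ratio of the generating functions of $F_{1:n}$ given $F_0=N$ and given $F_0=N-1$
is
\begin{equation}\label{eq:ratio}
(1-\alpha t_1)/(1-\beta s_1).
\end{equation}

Suppose $\alpha\neq\beta$. For $n=1$, (\ref{eq:ratio}) equals $(1-\alpha w_1)/(1-\beta w_1)$. Its zero and
its pole give $(\alpha,\beta)=(\tilde\alpha,\tilde\beta)$. For $n=2$, the pair $(w_1,w_2)$ is then common
to both parameters and ranges over an open set, and (\ref{eq:ratio}) is the irreducible fraction
\[
\frac{1-\alpha w_1-\alpha\kappa w_2}{1-\beta w_1-\beta aw_2}.
\]
Hence $a=\tilde a$, and (\ref{eq:goal}) holds.

\medskip\noindent\emph{Step 4. The case $\alpha=\beta$.}
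By (\ref{eq:ratio}) with $n=1$, we also have $\tilde\alpha=\tilde\beta$. So $a=\kappa$,
$\tilde a=\tilde\kappa$, and $s_j=t_j$. Put $\xi(t)=N\log(1-\alpha t)+\eta(t)$. By (\ref{eq:cond}), the
logarithm of the generating function of $F_{1:3}$ given $F_0=N$ is $\xi(t_1)+\eta(t_2)+\eta(t_3)$.
Subtracting its value at $z_1=0$, we see that the observations determine $J_1(z_1,s_2)$, where
\[
J_1(z_1,s)=\xi\bigl(1-z_1(1-\alpha s)+as\bigr)-\xi(1+as).
\]
If $J_1$ depends on $s$ on $[0,1]^2$, the argument of Step 2 gives (\ref{eq:goal}).

Suppose that it does not. Differentiating at $z_1=0$ shows that $(1-\alpha s)\,\xi'(1+as)$ is constant.
By analyticity, $(a+\alpha-\alpha t)\,\xi'(t)$ is constant on $(0,1+a]$, and this constant is negative.
The generating function of $F_1$ given $F_0=N$ is therefore
\[
(1-\alpha+\alpha z)^N\,e^{\eta(1-z)}=e^{\xi(1-z)}=\Bigl(\frac{a+\alpha z}{a+\alpha}\Bigr)^{N'}
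\]
for some real $N'>0$. Its coefficients are non negative, so $N'$ is an integer. The generating function
$e^{\eta(1-z)}$ is then a polynomial too, and comparing roots gives $\alpha=1-a$. But $a=\kappa$ means
$a'=ab'/b$. The constraints $a'+b'\leq1$ and $a+b\leq1$ then give
\[
\alpha<b'\leq\frac b{a+b}\leq1-a ,
\]
a contradiction.\qed

\subsection{Proof of Proposition \ref{prop:est}}\label{app:est}

(i) Sum (\ref{eq:factor}) over $v$, and put $w_i=1-(1-\varrho)z_i$. This gives
\[
\Psi_0(z)=e^{h_n(w)},\qquad
\Psi_1(z)=\frac{\varrho}{1-\varrho}\,z_0\,\partial_0\Psi_0(z)\,e^{g_n(w_{1:n})}.
\]
The change of variables multiplies every first order derivative by the same constant. By Step 1 of
Appendix \ref{app:main} and by (\ref{eq:W}),
\[
\partial_2H_1=\kappa\,\partial_1H_1,\qquad
\partial_3H_1=a\,\partial_2H_1\ \ (n\geq3),\qquad
W_2[H_0,\kappa]=a\,W_1[H_0,\kappa]\ \ (n=2).
\]
The functions $\Psi_0,\Psi_1,\partial_0\Psi_0$ are positive on $\mathcal C$, and $\partial_1H_1$ and
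$\partial_2H_1$ do not vanish. If $n=2$ and $\theta$ is not exceptional, the analytic function
$W_1[H_0,\kappa]$ is not identically zero on $\mathcal C$. So the formulas (\ref{def:est}), applied to the
true distribution, are well defined and return $(\kappa,a)$.

Let $\mathcal H$ be the Hilbert space of square summable functions on the set of $(r,v,f)$ with
$f_i\leq v_i\leq r_i$ for all $i$. Denote by $P$ and $\hat P_K$ the true and empirical distributions of
$Y_{0:n}$, seen as elements of $\mathcal H$. Then $\E\|\hat P_K-P\|^2\leq1/K$. By the strong law of large
numbers and Scheff\'e's lemma, $\|\hat P_K-P\|\to0$ a.s.

With $|r|=\sum r_i$, the derivatives of order at most $3$ of $\prod z_i^{r_i}$ are bounded on $\mathcal C$ by a
constant times $(1+|r|)^3z_+^{|r|}$. This bound is square summable over $(r,v,f)$. By the Cauchy--Schwarz
inequality, $P\mapsto\Psi_k$ is a bounded linear map from $\mathcal H$ to $C^3(\mathcal C)$. The remaining
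operations in (\ref{def:est}) are derivatives of total order at most $3$, products, integrals, and divisions by
quantities that do not vanish at $P$. So each estimator is $\mathcal T(\hat P_K)$, for a map $\mathcal T$ that is
Fr\'echet differentiable at $P$. This gives strong consistency. If $\iota\in\mathcal H$ is the gradient of
$\mathcal T$ at $P$, then
\begin{equation}\label{eq:lin}
\sqrt K\bigl(\mathcal T(\hat P_K)-\mathcal T(P)\bigr)
=\frac1{\sqrt K}\sum_{k=1}^K\bigl(\iota(Y^k_{0:n})-\E\,\iota(Y_{0:n})\bigr)+o_P(1).
\end{equation}
The function $\iota$ is bounded, so the multivariate central limit theorem applies.

(ii) Given $R_0$, $F_0$ has distribution $\mathcal B(R_0;\varrho)$ and is independent of $S_1$. Hence
\[
\E(\chi\mid R_0)=0,\qquad\E(R_1\mid R_0,F_0)=b'mF_0+b'u+b\,\E(S_1\mid R_0),
\]
and $\E(\chi F_0)=\varrho(1-\varrho)\,\E[R_0/(1+R_0)]>0$. This proves the first line of (\ref{eq:mom}). The second
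line follows by taking expectations in the dynamics, and the third by solving (\ref{def:ci}). Thus $\phi$ is a
smooth function of $(a,\kappa)$ and of the means of finitely many variables, each bounded by $R_0+R_1+R_2$. These
variables are square integrable. The strong law, (\ref{eq:lin}) and the delta method conclude the proof.\qed

\subsection{Proof of Theorem \ref{theo:p}}\label{app:p}

Let $E_j\subset\R^{p+\tilde p}$ be the range of $w\mapsto(O_jw,\tilde O_jw)$. These subspaces increase with $j$, and
$E_{j+1}=E_1+\mathrm{diag}(A,\tilde A)E_j$. So they stay constant as soon as two consecutive ones agree.

\begin{lemma}\label{lem:prop}
If $n\geq1$, $E_n=E_{n+1}$, and $\theta,\tilde\theta$ are equivalent for $Y_{0:n}$, then they are equivalent for
every $Y_{0:j}$.
\end{lemma}

\begin{proof}
Let $\Omega$ be the set of points of $E_n$ at which every coordinate that is not identically zero on $E_n$ lies in
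$(0,1)$. It is convex and open in $E_n$. The matrices $O_j,\tilde O_j$ are non negative with row sums at most $1$. For
$j\geq n$, they therefore map $(0,1)^j$ onto an open subset of $\Omega$. The functions
\[
(x,\tilde x)\mapsto\ell_G(x)-\ell_{\tilde G}(\tilde x),\qquad
(w,x,\tilde x)\mapsto D(w,x)-\tilde D(w,\tilde x)
\]
are analytic on $\Omega$ and on $(0,1)\times\Omega$, since $\Omega$ lies in a product of open faces. By Proposition
\ref{prop:factor} and (\ref{eq:rec}), they vanish when $(x,\tilde x)$ is in the image of $(0,1)^n$. So they vanish
identically. This gives $g_j=\tilde g_j$ for $j\geq n$, and $h_j=\tilde h_j$ follows from (\ref{eq:rec}) by induction.
\end{proof}

\noindent\emph{Item 1.}
Assumption \ref{ass:pos} gives $B\neq0$, so $\dim E_1=1$. If $E_n\neq E_{n+1}$, then $\dim E_{n+1}\geq n+1$. On the
other hand, the dimension of every $E_j$ is at most $p+\tilde p$, and at most
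$1+\operatorname{rank}A+\operatorname{rank}\tilde A$. So Lemma \ref{lem:prop} applies.

\medskip\noindent\emph{Item 2.}
Let $k=\dim\mathcal N_0$ and $n=p+k$. Define $\mathcal M_0=\mathcal N_0$ and
\[
\mathcal M_{j+1}=\{v\in\mathcal N_0\cap\mathcal N_1:Av\in\mathcal M_j\}.
\]
These subspaces decrease strictly until they become constant. Their limit is an $A$-invariant subspace of
$\mathcal N_0\cap\mathcal N_1$, hence $\{0\}$. Therefore
\begin{equation}\label{eq:Mk}
\mathcal M_k=\{v:A^iv\in\mathcal N_0\mbox{ for }0\leq i\leq k,\;
A^iv\in\mathcal N_1\mbox{ for }0\leq i<k\}=\{0\}.
\end{equation}
Note also that $O_j$ maps $(0,1)^j$ onto an open subset of $(0,1)^p$ when $j\geq p$.

Assume (a). Let $y\in\R^{p+1}$ satisfy $\tilde O_{p+1}y=0$, and put $v=O_{p+1}y$. For $0\leq i\leq k$, let
$y^{(i)}\in\R^{n+1}$ consist of $i$ zeros, then $y$, then $k-i$ zeros. We have $\tilde O_{n+1}y^{(i)}=0$ and
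$O_{n+1}y^{(i)}=A^iv$. In (\ref{def:gh}), only the first term of $h_n$ depends on $w_0$. Differentiating
$h_n=\tilde h_n$ in $w_0$, and then along $y^{(i)}$, gives
\[
(\partial_{A^iv}\partial_B\ell_\nu)(O_{n+1}w)=0,\qquad w\in(0,1)^{n+1}.
\]
By analyticity, $A^iv\in\mathcal N_0$. Next, the functions $\ell_G(O_n\,\cdot)=g_n$ and
$D(0,O_n\,\cdot)=h_n(0,\cdot)-h_{n-1}$ are common to both parameters. For $i<k$, differentiate them along the vector of
$\R^n$ made of $i$ zeros, then $y$, then $k-i-1$ zeros. In the same way, this gives $A^iv\in\mathcal N_1$. By
(\ref{eq:Mk}), $v=0$.

Thus $\ker\tilde O_{p+1}\subset\ker O_{p+1}$. Since $O_{p+1}$ has rank $p$ and $\tilde p\leq p$, the kernels are equal
and $\tilde p=p$. Hence $\tilde O_{p+1}=UO_{p+1}$ for an invertible $U$. The first column gives $\tilde B=UB$. The last
$p$ columns give $\tilde AUO_p=UAO_p$, that is, $\tilde A=UAU^{-1}$. It follows that $\tilde O_j=UO_j$ for all $j$, and
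that $E_j$ is the graph of $U$ for $j\geq p$. Lemma \ref{lem:prop} yields (b). Clearly (b) implies (a).

Now suppose that $(\tilde c,\tilde d)=(c,d)$ and that such a matrix $U$ exists, as is the case under (b) and under (c).
By Proposition \ref{prop:factor} and (\ref{eq:rec}), (b) holds if and only if $\ell_{\tilde G}(Ux)=\ell_G(x)$ and
$\tilde D(w,Ux)=D(w,x)$ for all $x\in\mathcal X$ and $w\in[0,1)$. With $\psi(x)=\ell_{\tilde\nu}(Ux)-\ell_\nu(x)$, the
second identity reads
\[
\ell_{\tilde\mu}(Ux)-\ell_\mu(x)=\psi(x)-\psi(Ax+Bw).
\]
It holds for all $w$ if and only if it holds for $w=0$ and $\psi(Ax+Bw)=\psi(Ax)$. So (b) and (c) are equivalent.

\medskip\noindent\emph{Item 3, for $k\geq1$.}
Choose $0<a_1<\dots<a_{p+k}<1/2$, and set $\omega_l=\prod_{j\neq l}(a_l-a_j)^{-1}$. These weights alternate in sign,
and $\sum_l\omega_la_l^j=0$ for $0\leq j\leq p+k-2$, by Lagrange interpolation. Define two parameters $\theta_\pm$,
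with the same $(c,d)$, whose $p$ classes are indexed by
\[
\{l\leq2k:\pm\omega_l>0\}\cup\{2k+1,\dots,p+k\}.
\]
Take $A=\mathrm{diag}(a_l)$ and $B_l=1/2$, and let $G,\mu,\nu$ have independent coordinates. Offspring numbers in class
$l$ are Poisson with mean $m_l^\pm=\max(\pm\omega_l,0)+\mathbf 1_{\{l>2k\}}$. A class $l\leq2k$ has initial distribution
$\Poi(1)$ and immigration $\Poi(1-a_l)$. A class $l>2k$ starts with exactly one seed and receives no immigrants.

Each class $l\leq2k$ contributes $-\frac12\sum_iw_i$ to $h_n$, and the other classes are common, so $h_n^+=h_n^-$.
Moreover
\[
g_n^+-g_n^-=-\frac12\sum_{j=1}^nw_j\sum_l\omega_la_l^{j-1},
\]
which vanishes for $n=p+k-1$. The two parameters are thus equivalent for $Y_{0:p+k-1}$, and their eigenvalues differ.
The matrix in (\ref{eq:Hankel}) is positive definite, because the $a_l$ are distinct and the offspring means are
positive. Finally $\partial_v\partial_B\ell_\nu(x)=-\frac12\sum_{l>2k}v_l(1-x_l)^{-2}$, so $\dim\mathcal N_0=k$.

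\medskip\noindent\emph{Item 3, for $k=0$.}
Choose $A,B$ with positive entries, positive death probabilities and $O_p$ invertible, for instance by perturbing a
diagonal example as above. Start with one seed in each class, and let $G,\mu$ be arbitrary. Then $\mathcal N_0=\{0\}$,
so $\theta$ is minimal. Take a matrix $M$ with positive entries and row sums less than $1$, so close to the identity that
$(M^{-1}AM,M^{-1}B)$ satisfies the same strict inequalities as $(A,B)$. For $0<\beta<1$, put
\[
\tilde A=\beta M^{-1}AM,\qquad\tilde B=M^{-1}B,\qquad M_\beta=O_p\tilde O_p^{-1}.
\]
As $\beta\to1$, $M_\beta\to M$. So, for $\beta$ close to $1$, $M_\beta$ is non negative with row sums less than $1$. Take
$\tilde G=M_\beta\circ G$, $\tilde\mu=M_\beta\circ\mu$, $\tilde\nu=M_\beta\circ\nu$ and the same $(c,d)$. Since
$M_\beta\tilde O_j=O_j$ for $j\leq p$, (\ref{eq:thin}) shows that $g_{p-1}$ and $h_{p-1}$ are unchanged. The spectral
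radius of $A$, which is positive, has been multiplied by $\beta$.\qed

\end{document}
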